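\documentclass[draftclsnofoot, onecolumn, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbf{E}}

\begin{document}

\title{At sum capacity, no input tuple should occur more frequently than $0.641$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let a discrete memoryless multiple access channel have any number of senders, finite alphabets and positive sum capacity. We prove that every product distribution $P^*$ achieving the sum capacity satisfies
\[
\max_{x_1,\dots,x_k} P^*(x_1,\dots,x_k) < e^{-\lambda}\approx 0.641,
\]
where $\lambda$ solves an explicit equation. This constant is the best possible: it is approached by channels with binary inputs as the number of senders grows. The constant for a single sender is known to be $1-\frac1e\approx 0.632$, and we show that two senders can already exceed it.
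\end{abstract}

\section{Introduction}

A capacity achieving input of a discrete memoryless channel with positive capacity gives every symbol a probability below $1-\frac1e$. Does this remain true when the input is a tuple whose entries are chosen by independent senders? If not, does any constant below one work for every number of senders? We show that the first answer is no and the second is yes, and we find the best constant. It is $e^{-\lambda}$, where $\lambda$ is the solution in $(0.4448,0.4450)$ of
\begin{equation}
\sum_{n\ge2}(n-1)\frac{e^{-\lambda}\lambda^n}{n!}\,e^{s/(n-1)}=s-1+\lambda,
\qquad s=\frac{1-\lambda}{\lambda}\,e^{\lambda-1}.
\label{eq:lambda}
\end{equation}
In particular $0.6408<e^{-\lambda}<0.641$.

The single sender bound goes back to Silverman \cite{Silverman} for binary channels and to Majani and Rumsey \cite{MR} for binary inputs. For general alphabets see Shulman and Feder \cite{SF}, Liang \cite{Liang}, and Kumar and Manolakos \cite{KM}, whose paper prompted our question. The proof in \cite{KM} takes mass from the frequent symbol and multiplies all the other probabilities by a common factor. Independent senders cannot in general do this, because the result is not a product distribution. The capacity dependent bound $P^*(x)\le e^{-C}$ and its refinements (see \cite{Favano}) also use optimality over the whole simplex. Maximizing over product distributions is a nonconvex problem \cite{Seshadri}, and we know of no earlier universal bound on the probabilities of its maximizers.

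Our proof compares an optimal input with two kinds of competitors. In the first, all senders change their activity slightly and in step. In the second, all senders but one are silent. The channels that approach the bound are those for which a crowd of rarely active senders only just beats a lone sender. They are weak-signal channels of the type that arises by discretizing the Poisson channel \cite{Wyner,LS}, together with rare outputs that name the active sender.

Section \ref{sec:prelim} fixes the notation and the constants. Section \ref{sec:two} shows that $1-\frac1e$ fails for two senders. Section \ref{sec:upper} proves the bound $e^{-\lambda}$, and Section \ref{sec:sharp} shows that no smaller constant holds for all numbers of senders. The three lemmas are proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural, and $0\log0=0$.

\begin{definition}
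A multiple access channel (MAC) with $k$ senders is a transition matrix $W(y|x)$, where $x=(x_1,\dots,x_k)$ ranges over a product of finite alphabets and $y$ over a finite alphabet. Write $W_x=W(\cdot|x)$, and let $I(P)$ be the mutual information $I(X;Y)$ when $X\sim P$. The sum capacity \cite{CT} is
\[
C=\max_{P=P_1\times\dots\times P_k} I(P).
\]
A product distribution attaining this maximum is called \emph{optimal}.
\end{definition}

\begin{definition}
Let $\eta(z)=-z\log z$ and $\phi(z)=z\log z-z+1$. For a bounded random variable $U\ge0$ let
\[
\Ent(U)=\E[U\log U]-\E U\log \E U .
\]
Let $J(u,v)$ be $\Ent(U)$ when $U=v$ with probability $\frac1e$ and $U=u$ otherwise.
\end{definition}

The functional $\Ent$ is nonnegative and homogeneous of degree one, and $I(P)=\sum_y \Ent(W(y|X))$. We use two standard bounds: $\Ent(U)\le \Var(U)/\E U$, and
\begin{equation}
\Ent(U)\le \E\Big[U\log\frac Um-U+m\Big]\qquad\text{for every } m>0 .
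\label{eq:var}
\end{equation}
Suppose that $W(y|x)=\epsilon h_y(x)$ for all outputs except one, denoted $\varnothing$, where $\sum_{y\neq\varnothing} h_y(x)\le4$ and $\epsilon\le\frac18$. Applying the variance bound to the output $\varnothing$ gives
\begin{equation}
\frac{I(P)}{\epsilon}=\sum_{y\ne\varnothing}\Ent(h_y(X))+O(\epsilon),
\label{eq:weak}
\end{equation}
with an absolute implied constant.

Given a solution $\lambda$ of \eqref{eq:lambda}, put $p_n=e^{-\lambda}\lambda^n/n!$. Then
\begin{equation}
sp_1=\frac{1-\lambda}{e},\qquad \sum_{n\ge2}(n-1)p_n=\lambda-1+p_0 .
\label{eq:basic}
\end{equation}
Set $F_0=0$ and $F_n=e^{s/(n-1)}$ for $n\ge2$. Define $F_1$, $K$ and $c$, in this order, by
\begin{equation}
\sum_{n\ge0}p_nF_n=1,\qquad K=\frac{F_1}{e},\qquad cp_0+\sum_{n\ge0}p_n\phi(F_{n+1})=K .
\label{eq:const}
\end{equation}

\begin{lemma}
\label{lem:num}
Equation \eqref{eq:lambda} has a solution in $(0.4448,0.4450)$. Every such solution satisfies
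\begin{equation}
cp_1+\sum_{n\ge0}p_n\phi(F_n)=K
\label{eq:tie}
\end{equation}
and the bounds
\begin{gather*}
0.6408<p_0<0.6410,\qquad 0.2850<p_1<0.2852,\qquad 0.7159<s<0.7165,\\
2.997<F_1<3.003,\qquad 1.1025<K<1.105,\qquad 0.22<c<0.24,\\
\phi(F_2)<0.4202,\qquad \phi(F_3)<0.082 .
\end{gather*}
\end{lemma}

\begin{proof}
Given in the Appendix.
\end{proof}

We fix one such solution. Theorems \ref{th:upper} and \ref{th:sharp} identify $e^{-\lambda}$ with a supremum that does not depend on this choice, so the solution in this interval is unique.

\section{Two Senders, Binary Inputs}
\label{sec:two}

If a very noisy Z-channel is driven by the logical OR of two bits, the optimal inputs form a curve on which the pair $00$ has probability about $1-\frac1e$. We perturb this channel so that the optimum moves to the middle of the curve and then crosses it.

\begin{theorem}
\label{th:two}
There is a MAC with two binary senders, three outputs and $C>0$ for which every optimal distribution has $P^*(0,0)>1-\frac1e$.
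\end{theorem}

\begin{proof}
Take the outputs $+,-,\varnothing$ and let $W(\pm|x)=\epsilon h_\pm(x)$, where
\[
h_\pm(0,0)=0,\qquad h_\pm(1,0)=1\pm\delta,\qquad h_\pm(0,1)=1\mp\delta,\qquad h_\pm(1,1)=1-\tfrac72\delta^2 .
\]
Since $W_{00}\ne W_{10}$, we have $C>0$. Let the senders transmit $1$ with probabilities $\alpha$ and $\beta$, and put $w=\alpha\beta$ and $r=\alpha+\beta-w=1-P(0,0)$. By \eqref{eq:weak}, as $\epsilon\to0$ the function $I(P)/(2\epsilon)$ converges uniformly to
\[
\Phi_\delta(\alpha,\beta)=\tfrac12\Ent(h_+(X))+\tfrac12\Ent(h_-(X)).
\]
The set $\{r\ge\frac1e\}$ is compact. It is therefore enough to find $\delta>0$ such that every maximizer of $\Phi_\delta$ has $r<\frac1e$.

As $\delta\to0$ we have $\Phi_\delta\to\eta(r)$ uniformly, so $r\to\frac1e$ at the maximizers. On $\{r\ge\frac14\}$ and for small $\delta$, the function $\Phi_\delta$ is analytic in $(\alpha,\beta,\delta)$ and even in $\delta$. From $\E h_\pm(X)=r-\frac72\delta^2w\pm\delta(\alpha-\beta)$ we obtain
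\begin{equation}
\Phi_\delta=\eta(r)+\frac{\delta^2}{2}\,\Gamma+O(\delta^4),
\label{eq:expand}
\end{equation}
uniformly together with the first derivatives in $\alpha$ and $\beta$, where
\[
\Gamma=r-w+7w\log r-\frac{(\alpha-\beta)^2}{r}=w\Big(\frac{4-w}{r}-3+7\log r\Big).
\]
Because $\eta(r)\le\eta(\frac1e)$, every limit point of maximizers must maximize $\Gamma$ on the curve $r=\frac1e$.

Let $\alpha_0=1-\sqrt{1-1/e}=0.2049\ldots$ On that curve $w\le\alpha_0^2$, with equality only at $\alpha=\beta=\alpha_0$. Also $\Gamma=w(4e-10-ew)$ there, which increases on $[0,\alpha_0^2]$. Hence the maximizers converge to $(\alpha_0,\alpha_0)$, and they are interior points for small $\delta$. At $(\alpha_0,\alpha_0)$,
\[
(\partial_\alpha+\partial_\beta)\Gamma
=2\alpha_0(4e-10-2ew)+2(1-\alpha_0)\,w\big(7e-(4-w)e^2\big)=-0.41\ldots
\]
Applying $\partial_\alpha+\partial_\beta$ to \eqref{eq:expand} at a maximizer now gives $(2-\alpha-\beta)\,\eta'(r)>0$ for small $\delta$. Thus $r<\frac1e$.
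\end{proof}

\section{Maximum Tuple Probability for Multiple Senders}
\label{sec:upper}

The following inequality will be applied to each output symbol separately.

\begin{lemma}
\label{lem:point}
Let $f_0,f_1,\dots$ be a bounded nonnegative sequence with $\sum_n p_nf_n=1$. Then
\begin{equation}
p_0\,\phi(f_0)\le(1-\lambda)\,J(f_0,f_1)+\sum_{n\ge2}(n-1)p_n\,\phi(f_n),
\label{eq:point}
\end{equation}
and the inequality is strict if $f_0>1$.
\end{lemma}

\begin{proof}
Given in the Appendix.
\end{proof}

\begin{theorem}
\label{th:upper}
For every MAC with $C>0$ and every optimal distribution $P^*$,
\[
\max_x P^*(x)<e^{-\lambda}.
\]
\end{theorem}

\begin{proof}
Suppose that some tuple, which we label $\mathbf 0=(0,\dots,0)$, has $P^*(\mathbf 0)\ge e^{-\lambda}$. Add a binary sender whom the channel ignores. This leaves $C$ unchanged, and the input stays optimal whatever distribution the new sender uses. We may therefore assume that $P^*(\mathbf 0)=e^{-\lambda}$. Write $P_i^*(0)=e^{-\lambda_i}$, so that $\sum_i\lambda_i=\lambda$.

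Generate $X\sim P^*$ from independent Poisson variables $N_i$ with means $\lambda_i$. If $N_i=0$, set $X_i=0$. Otherwise draw $X_i$ from $P_i^*$ conditioned to be nonzero, independently of the other senders. The total $N=\sum_iN_i$ has $\Pr\{N=n\}=p_n$. Let $Q$ be the law of $Y$, let $V_n$ be its law given $N=n$, and put $d(x)=D(W_x\|Q)$. Note that $V_0=W_{\mathbf 0}$ and $\E\, d(X)=C$.

\emph{First competitor.} Replace every $\lambda_i$ by $t\lambda_i/\lambda$, where $t>0$. This gives a product distribution $P^{(t)}$ with the same support as $P^*$. Under it $N$ is Poisson with mean $t$, while the law of $X$ given $N$ does not depend on $t$. Since $t=\lambda$ is optimal,
\[
0=\frac{d}{dt}I(P^{(t)})\Big|_{t=\lambda}
=\sum_{x:\,P^*(x)>0} d(x)\,\frac{d}{dt}P^{(t)}(x)\Big|_{t=\lambda}
=\frac1\lambda\,\E[(N-\lambda)\,d(X)].
\]
Hence $\E[(N-1)d(X)]=-(1-\lambda)C$. Convexity of relative entropy gives $\E[d(X)\mid N=n]\ge D(V_n\|Q)$, and so
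\begin{equation}
p_0D(V_0\|Q)\ge(1-\lambda)\,C+\sum_{n\ge2}(n-1)p_nD(V_n\|Q).
\label{eq:first}
\end{equation}
In particular $V_0\ne Q$, because $C>0$.

\emph{Second competitor.} Let $x$ have exactly one nonzero entry. The input with mass $\frac1e$ on $x$ and $1-\frac1e$ on $\mathbf 0$ is a product distribution, so $C\ge\sum_yJ(V_0(y),W_x(y))$. Given $N=1$, the tuple $X$ has exactly one nonzero entry, so $V_1$ is a mixture of such rows $W_x$. Since mutual information is convex in the channel,
\begin{equation}
C\ge\sum_yJ(V_0(y),V_1(y)).
\label{eq:second}
\end{equation}

For each $y$ with $Q(y)>0$, apply Lemma \ref{lem:point} to $f_n=V_n(y)/Q(y)$. Multiply by $Q(y)$ and sum over $y$. As $V_0\ne Q$, at least one output has $f_0>1$. Therefore
\[
p_0D(V_0\|Q)<(1-\lambda)\sum_yJ(V_0(y),V_1(y))+\sum_{n\ge2}(n-1)p_nD(V_n\|Q).
\]
This contradicts \eqref{eq:first} and \eqref{eq:second}.
\end{proof}

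The theorem also limits the frequencies in actual codes, including codes that use time sharing.

\begin{corollary}
Fix a MAC with $C>0$. Take codes without feedback, with independent uniform messages and lengths $n\to\infty$, whose sum rate tends to $C$ and whose average error probability tends to zero. Let $X(t)$ be the tuple sent at time $t$. Then for every tuple $x$,
\[
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\Pr\{X(t)=x\}<e^{-\lambda}.
\]
\end{corollary}

\begin{proof}
The optimal distributions form a compact set, so the largest value $q$ of $P^*(x)$ is below $e^{-\lambda}$. For each $\epsilon>0$, compactness also shows that $I(P)$ is bounded away from $C$ on the product distributions with $P(x)\ge q+\epsilon$. The law $R_t$ of $X(t)$ is a product distribution, so $I(R_t)\le C$, and Fano's inequality gives $\frac1n\sum_tI(R_t)\to C$. Thus the fraction of times with $R_t(x)\ge q+\epsilon$ tends to zero, and the upper limit is at most $q$.
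\end{proof}

\section{Channels that Approach the Bound}
\label{sec:sharp}

The sequence $(F_n)$ gives equality in Lemma \ref{lem:point}. This suggests a rare output whose probability is proportional to $F_n$ when $n$ senders are active. In the units of \eqref{eq:weak}, a lone sender obtains $J(0,F_1)=K$ from this output. By \eqref{eq:tie}, a Poisson crowd with mean $\lambda$ obtains only $K-cp_1$.

To make up the difference, we let the channel occasionally name the active sender when there is exactly one. The name carries about $\log k$ nats if the activity is spread over $k$ senders, and far less if a few senders dominate. The next lemma shows that nothing is then gained by combining a crowd $Z$ with a number $L$ of active dominant senders.

\begin{lemma}
\label{lem:crowd}
There is a continuous function $A:[0,\infty)\to[0,\infty)$, positive outside $\{0,\lambda\}$, with the following property. If $Z$ is Poisson with mean $\mu\ge0$ and $L$ is any nonnegative integer random variable independent of $Z$, then
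\[
K-\Ent(F_{Z+L})-c\Pr\{Z=1,L=0\}\ \ge\ e^{-\mu}\Big(A(\mu)\Pr\{L=0\}+0.06\,\mu\Pr\{L\ge1\}\Big).
\]
\end{lemma}

\begin{proof}
Given in the Appendix.
\end{proof}

For $x\in\{0,1\}^k$ let $|x|$ be the number of ones, and let $\mathbf e_i$ be the tuple whose only one is in position $i$. Put $\delta_k=(\log k)^{-1/2}$. For large $k$, define a MAC $W^{(k)}$ with outputs $*,1,\dots,k,\varnothing$ by
\begin{equation}
W^{(k)}(*|x)=\frac{F_{|x|}}{k},\qquad
W^{(k)}(i|x)=\frac{c+\delta_k}{k\log k}\,\mathbf 1\{x=\mathbf e_i\}\quad(1\le i\le k),
\label{eq:channel}
\end{equation}
with the remaining probability on $\varnothing$.

\begin{theorem}
\label{th:sharp}
The channels $W^{(k)}$ have positive sum capacity. For any choice of optimal distributions $P^*_{(k)}$ for these channels,
\[
\lim_{k\to\infty}P^*_{(k)}(0,\dots,0)=e^{-\lambda}.
\]
\end{theorem}

\begin{proof}
Let $C_k$ be the sum capacity, and put $\rho_k=\frac{\log\log k}{\log k}$, so that $\rho_k=o(\delta_k)$. All implied constants are absolute. For a product input let $a_i=\Pr\{X_i=1\}$ and $u_i=\Pr\{X=\mathbf e_i\}$. By \eqref{eq:weak},
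\begin{equation}
kI(P)=\Ent(F_{|X|})+\frac{c+\delta_k}{\log k}\sum_{i=1}^k\eta(u_i)+O(1/k).
\label{eq:kI}
\end{equation}

We use the theorem of Barbour and Hall \cite{BH}. A sum of independent Bernoulli variables with means $a_i$ and total mean $\mu>0$ is within total variation distance $\frac{1-e^{-\mu}}{\mu}\sum_ia_i^2\le\max_ia_i$ of the Poisson law with mean $\mu$. Since $(F_n)$ is bounded, changing the law of the index by at most $1/\log k$ in total variation changes $\Ent(F_{|X|})$ by $O(\rho_k)$.

First take $a_i=\lambda/k$ for all $i$. Then $\sum_i\eta(u_i)=p_1\log k+O(1)$. Using $\sum_np_nF_n=1$ and \eqref{eq:tie}, we get
\begin{equation}
kC_k\ge\sum_np_n\phi(F_n)+(c+\delta_k)p_1-O(\rho_k)=K+\delta_kp_1-O(\rho_k).
\label{eq:lower}
\end{equation}

Now take an optimal input. Call sender $i$ \emph{light} if $a_i\le1/\log k$, and \emph{heavy} otherwise. Let $S$ and $L$ count the light and the heavy senders that transmit $1$. Put $T=\sum_ia_i$ and $v_i=\prod_{j\ne i}(1-a_j)\le e^{1-T}$, so that $u_i=a_iv_i$. Since $\sum_iu_i\le1$ and $\eta(v)\le\sqrt v$,
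\[
\sum_{i\text{ heavy}}\eta(u_i)=\sum_{i\text{ heavy}}\Big(u_i\log\frac1{a_i}+a_i\eta(v_i)\Big)
\le\log\log k+Te^{(1-T)/2}\le\log\log k+2 .
\]
The $u_i$ of the light senders add up to $\Pr\{S=1,L=0\}$, so concavity of $\eta$ gives
\[
\sum_{i\text{ light}}\eta(u_i)\le\Pr\{S=1,L=0\}\log k+1 .
\]
Insert both bounds in \eqref{eq:kI}, and replace $S$ by a Poisson variable $Z$ with mean $\mu=\E S$, independent of $L$. With $w=\Pr\{Z=1,L=0\}$ this yields
\begin{equation}
kC_k\le\Ent(F_{Z+L})+(c+\delta_k)\,w+O(\rho_k).
\label{eq:upperk}
\end{equation}

Let $\Delta=K-\Ent(F_{Z+L})-cw$. From Lemma \ref{lem:crowd}, \eqref{eq:lower} and \eqref{eq:upperk},
\[
0\le\Delta\le\delta_k(w-p_1)+O(\rho_k).
\]
Hence $\Delta\to0$ and $\liminf w\ge p_1>0$. Because $w\le\mu e^{-\mu}$, the mean $\mu$ eventually stays in a compact subset of $(0,\infty)$. Lemma \ref{lem:crowd} now gives $\Pr\{L\ge1\}\to0$ and then $A(\mu)\to0$, which forces $\mu\to\lambda$. Finally,
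\[
P^*_{(k)}(0,\dots,0)=\Pr\{S=0\}\Pr\{L=0\}=e^{-\mu}+o(1)\to e^{-\lambda}. \qedhere
\]
\end{proof}

\begin{corollary}
As $P^*$ ranges over the optimal distributions of all MACs with $C>0$, the values of $\max_xP^*(x)$ fill exactly the open interval $(0,e^{-\lambda})$.
\end{corollary}

\begin{proof}
By Theorems \ref{th:upper} and \ref{th:sharp}, the supremum is $e^{-\lambda}$ and is not attained. Adding an ignored sender multiplies $\max_xP^*(x)$ by any chosen number in $(0,1]$.
\end{proof}

\noindent\textbf{Remark.} For a fixed number $k\ge2$ of senders, Theorems \ref{th:two} and \ref{th:upper} place the best constant in $(1-\frac1e,\,e^{-\lambda}]$. We do not determine it for individual $k$. By Theorem \ref{th:sharp} it tends to $e^{-\lambda}$.

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:num}.}
Direct evaluation gives the following values, each to within $2\cdot10^{-6}$. The terms with $n\ge9$ contribute less than $10^{-7}$ to the series.
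\[
\begin{array}{c|ccccc|cc}
\lambda&p_0&p_1&p_2&p_3&s&\text{left of \eqref{eq:lambda}}&\text{right of \eqref{eq:lambda}}\\ \hline
0.4448&0.640952&0.285096&0.063405&0.009401&0.716415&0.161166&0.161215\\
0.4450&0.640824&0.285167&0.063450&0.009412&0.715978&0.161232&0.160978
\end{array}
\]
The two sides of \eqref{eq:lambda} change order, so a solution exists.

Each $p_n$, and also $s$, is monotone in $\lambda$ on this interval. This gives the stated bounds on $p_0,p_1,s$, as well as
\begin{gather*}
0.0634<p_2<0.0635,\qquad 0.0094<p_3<0.0095,\qquad 0.0011<\textstyle\sum_{n\ge4}p_n<0.0012,\\
2.046<F_2<2.048,\qquad 1.430<F_3<1.431,\qquad 1<F_n<1.27\quad(n\ge4).
\end{gather*}
Hence $0.1442<\sum_{n\ge2}p_nF_n<0.1452$, and the bounds on $F_1$ and $K$ follow. Next,
\[
1.2925<\phi(F_1)<1.2992,\qquad 0.4187<\phi(F_2)<0.4202,\qquad 0.081<\phi(F_3)<0.082,
\]
and $\phi(F_n)<0.034$ for $n\ge4$. Thus $\sigma=\sum_{n\ge1}p_n\phi(F_{n+1})$ lies in $(0.124,0.126)$, and $c=(K-\sigma)/p_0-\phi(F_1)$ lies in $(0.22,0.24)$.

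It remains to prove \eqref{eq:tie}. Put $d_n=\phi(F_n)+c\,\mathbf 1\{n=1\}$, so that $d_0=1$. The definition of $c$ reads $\sum_np_nd_{n+1}=K$, or equivalently $\sum_nnp_nd_n=\lambda K$. For $n\ge2$ we have $(n-1)d_n=sF_n-(n-1)F_n+(n-1)$. By \eqref{eq:lambda}, \eqref{eq:basic} and \eqref{eq:const},
\[
\sum_{n\ge0}(n-1)p_nd_n=-p_0+s(1-p_1F_1)-(s-1+\lambda)+(\lambda-1+p_0)=-(1-\lambda)K .
\]
Subtracting this from $\sum_nnp_nd_n=\lambda K$ gives $\sum_np_nd_n=K$, which is \eqref{eq:tie}. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:point}.}
Let $R$ be the right side of \eqref{eq:point}, and write $a=\frac1e$.

\emph{Case $f_0>1$.} Since $\phi''(z)=1/z$ and $f_0\le1/p_0$,
\[
\phi(f_0)\le\tfrac12(f_0-1)^2,\qquad \phi(f_n)\ge\tfrac12(1-f_n)_+^2,\qquad
J(f_0,f_1)\ge\tfrac12a(1-a)p_0\,(f_0-f_1)_+^2 .
\]
The normalization can be written as
\[
(p_0+p_1)(f_0-1)=p_1(f_0-f_1)+\sum_{n\ge2}p_n(1-f_n).
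\]
Pass to positive parts on the right and apply the Cauchy--Schwarz inequality:
\[
(p_0+p_1)^2(f_0-1)^2\le2R\,\Big[\frac{p_1^2}{(1-\lambda)a(1-a)p_0}+\sum_{n\ge2}\frac{p_n}{n-1}\Big].
\]
By Lemma \ref{lem:num}, the bracket is less than $0.99+0.08<1.1$, and $(p_0+p_1)^2>0.85$. Hence $R\ge0.38(f_0-1)^2>p_0\phi(f_0)$.

\emph{Case $f_0\le1$.} Put $g=e-(e-1)f_0\in[1,e]$ and $t=s\log g\in[0,s]$. Then $(1-a)f_0+ag=1$, so the log sum inequality gives $J(f_0,f_1)\ge(1-a)f_0\log f_0+af_1\log g$. By \eqref{eq:basic},
\begin{equation}
(1-\lambda)J(f_0,f_1)\ge(1-\lambda)(1-a)f_0\log f_0+tp_1f_1 .
\label{eq:a1}
\end{equation}
The tangent bound $\phi(z)\ge\tau z-e^\tau+1$, with $\tau=t/(n-1)$, gives
\begin{equation}
\sum_{n\ge2}(n-1)p_n\phi(f_n)\ge t\sum_{n\ge2}p_n(f_n-1)-B(t),
\label{eq:a2}
\end{equation}
where
\[
B(t)=\sum_{n\ge2}(n-1)p_n\Big(e^{t/(n-1)}-1-\frac t{n-1}\Big).
\]
The power series of $B$ has nonnegative coefficients and starts at $t^2$. Thus $B(t)\le b\log^2g$, where $b=B(s)$. By \eqref{eq:lambda}, \eqref{eq:basic} and Lemma \ref{lem:num},
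\begin{equation}
b=s(p_0+p_1)-p_0<0.03 .
\label{eq:b}
\end{equation}

Add \eqref{eq:a1} and \eqref{eq:a2}, and use $p_1f_1+\sum_{n\ge2}p_n(f_n-1)=p_1+p_0(1-f_0)$. With $\gamma=sp_0/(e-1)$ and $f_0=\frac{e-g}{e-1}$, we find that $R-p_0\phi(f_0)\ge H(g)$, where
\[
H(g)=(1-\lambda)(1-a)f_0\log f_0-p_0\phi(f_0)+\gamma g\log g-(\gamma-sp_1)\log g-b\log^2g .
\]
This function is continuous on $[1,e]$ and $H(1)=0$. Moreover $H'(1)=sp_1-(1-\lambda)a=0$, and $H(e)=0$ by \eqref{eq:b}. On $[1,e)$,
\[
H'''(g)=-\frac{p_0-(1-\lambda)(1-a)}{(e-1)^3f_0^2}-\frac{\gamma}{g^2}-\frac{2(\gamma-sp_1)}{g^3}+\frac{b\,(6-4\log g)}{g^3}.
\]
Here $p_0>1-\lambda$ and $\gamma>0.26>\max\{sp_1,6b\}$, so $H'''<0$. Thus $H'$ is concave with $H'(1)=0$, and once it is negative it stays negative. It follows that $H\ge\min\{H(1),H(e)\}=0$ on $[1,e]$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{lem:crowd}.}
Choose $m=\max\{1,K-\mu/3\}$, so that $1\le m\le K$ and $K-m\le\mu/3$. Define
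\[
G_n=K-\Big(F_n\log\frac{F_n}{m}-F_n+m\Big),\qquad
A(\mu)=\sum_{n\ge0}\frac{\mu^n}{n!}\,G_n-c\mu .
\]
The function $A$ is continuous. By \eqref{eq:var}, the left side of the lemma is at least
\begin{equation}
e^{-\mu}\Big(\Pr\{L=0\}\,A(\mu)+\sum_{l\ge1}\Pr\{L=l\}\sum_{n\ge0}\frac{\mu^n}{n!}\,G_{n+l}\Big).
\label{eq:split}
\end{equation}

We claim that
\begin{equation}
G_0=K-m,\qquad G_1\ge-0.62\,\mu,\qquad G_n\ge0.68\quad(n\ge2).
\label{eq:G}
\end{equation}
The first statement holds because $F_0=0$. For the second, use $F_1=eK$ and $\log(K/m)\le(K-m)/\sqrt{Km}$:
\[
-G_1=eK\log\frac Km-(K-m)\le(e\sqrt K-1)(K-m)\le1.86\cdot\frac\mu3 .
\]
The quantity $K-G_2$ decreases in $m$ for $m<F_2$, so it is at most $\phi(F_2)<0.4202$. For $n\ge3$ we have $K-G_n\le\phi(F_3)+K-1<0.19$. Since $K>1.1025$, this proves \eqref{eq:G}.

By \eqref{eq:G}, the inner sum in \eqref{eq:split} is at least $-0.62\mu+0.68\mu=0.06\mu$ when $l=1$. It is at least $0.68e^\mu\ge0.06\mu$ when $l\ge2$. This gives the inequality of the lemma, and only the sign of $A$ remains.

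If $\mu<3(K-1)$, then $\mu<0.32$ and $G_0=\mu/3$. In this range
\[
A(\mu)\ge\frac\mu3-0.62\mu^2+0.34\mu^2-c\mu\ge\mu\Big(\frac13-0.28\cdot0.32-0.24\Big)\ge0.003\,\mu .
\]
If $\mu\ge3(K-1)$, then $m=1$ and $A(\mu)=\sum_n\frac{\mu^n}{n!}(K-d_n)$, with $d_n$ as in the proof of Lemma \ref{lem:num}. This power series is strictly convex on $[0,\infty)$, because $K-d_n>0$ for $n\ge2$. At $\mu=\lambda$ it vanishes by \eqref{eq:tie}, and its derivative vanishes by \eqref{eq:const}. It is therefore positive for every other $\mu$. \qed

\end{document}
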